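# The Trade-off Between Order and Number of Tests in Restricted Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kłopotek's algorithm Fr(k)CI recovers a belief network with hidden variables from independence tests of order at most $k$, that is, tests conditioning on at most $k$ variables. On $n$ visible variables it may perform about $n^{k+2}$ tests. We determine how many are needed for sparse networks, up to an additive constant in the exponent. Assume reliable tests, no selection bias, and a known fixed bound $d\ge4$ on the degree of the maximal ancestral graph over the visible variables. Let $d\le k=n^\alpha\le n$. We present an algorithm that recovers all independencies of order at most $k$ from $O(n^{d/(1+\alpha)+4})$ tests of order at most $k$. We prove that, for large $n$, every algorithm needs $n^{d/(1+\alpha)-2}$ such tests in the worst case, even if it is randomized.

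**Keywords:** Belief networks, hidden variables, restricted conditioning sets, number of independence tests

# 1 Introduction

Recovering causal structure from independence tests has two costs. One is the number of tests. The other is their order, since large conditioning sets require much data. Hidden variables raise both, because a set separating two variables may have to contain many nodes far from either of them.

The CI and FCI algorithms of Spirtes, Glymour and Scheines [13] may perform exponentially many tests. RFCI [4] is faster, but may lose information. Kłopotek [6] proposed to limit the order to $k$. His algorithm Fr(k)CI aims at a network that has exactly the true independencies of order at most $k$ and no false independency of any order. Related results are due to Spirtes [12] and, without hidden variables, to Wienöbst and Liśkiewicz [15] and Kocaoglu [7]. These methods perform up to $O(n^{k+2})$ tests. Kłopotek observed in his experiments that the exhaustive search which guarantees correctness is expensive.

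Another line of work reduces the number of tests and leaves their order unrestricted. For graphs of fixed degree $d$ without hidden variables, $O(n^2)$ tests suffice [9]. With hidden variables, the best published bound we know is the $O(n^{2d+4})$ of the algorithm FCI+ by Claassen, Mooij and Heskes [3]. The lower bounds of [1], [5], [9] do not give an exponent of $n$ that grows with the degree.

This paper determines how the two costs depend on each other. We assume reliable tests, no selection bias, and a maximal ancestral graph of degree at most $d$, where $d\ge4$ is fixed and known. For $d\le k\le n$ put
$$\alpha=\frac{\log k}{\log n},\qquad e=\frac{d}{1+\alpha}.$$
For large $n$, the worst-case number of tests needed for the task of Fr(k)CI lies between $n^{e-2}$ and $O(n^{e+4})$ (Theorems 7 and 10). Up to the additive constant, the exponent is $d$ for constant $k$, $2d/3$ for $k=\sqrt n$, and $d/2$ for $k=n$. So the optimal exponent falls as $k$ grows, although the output becomes more informative. The algorithm does not assume that every non-adjacent pair has a separating set of size at most $k$.

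The exponent has a simple explanation. Suppose a node has $a$ parents and shares hidden causes with $d-a$ other nodes. We can guess the parents, at cost $n^a$. Alternatively we can guess the other $d-a$ nodes, discard their descendants, and cover the possible parent sets by sets of size $k$, at cost $n^{d-a}(n/k)^a$. The two costs agree at $a=e$. We show that this is attainable although the orientations are unknown, and that no method does substantially better.

# 2 Basic Ideas of Restricted Causal Inference

Let $G$ be a DAG with a set $V$ of $n$ visible nodes and any number of hidden ones. A test asks whether $X\perp Y\mid S$. It is *reliable* if it answers according to d-separation in $G$.

The *maximal ancestral graph* (MAG) $M$ of $G$ joins two visible nodes iff no subset of $V$ d-separates them [10]. The edge is $X\to Y$ if $X$ is an ancestor of $Y$. It is $X\leftrightarrow Y$ if the two are *incomparable*, that is, neither is an ancestor of the other. They are then *spouses*. We assume that every node of $M$ has at most $d$ neighbours. Constants in $O(\cdot)$ may depend on $d$.

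We write Pa, An and De for parents, ancestors and descendants. Every node is its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. A *district* of $A$ is a connected component $D$ of the bidirectional edges inside $A$, possibly a single node. Its *block* is $D\cup\mathrm{Pa}(D)$. The *augmented graph* of $A$ joins two nodes iff they share a block.

An *ancestral graph* has no directed cycle and only incomparable spouses. It is a MAG if every non-adjacent pair can be separated. We use the following known facts about ancestral graphs.

(i) A walk is *open* given $S$ if every collider on it is in $S$ and every non-collider is outside $S$. Nodes $X,Y\notin S$ are *connected* given $S$ if an open walk joins them, and *separated* otherwise. Separation in $M$ is d-separation in $G$ [8], [10].

(ii) $S$ separates $X$ and $Y$ iff it meets every path between them in the augmented graph of $\mathrm{An}(\{X,Y\}\cup S)$ [10].

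(iii) Hence $S$ separates $X$ and $Y$ if $\mathrm{Pa}(Y)\subseteq S$ and $Y$ has no child and no spouse in that ancestral set. In particular, $\mathrm{Pa}(Y)$ separates $Y$ from its other proper ancestors.

(iv) A separating set from which no single node can be dropped lies in $\mathrm{An}(\{X,Y\})$. Otherwise, by (ii), its topologically last node outside this set could be dropped. So a smallest separating set can be found by a minimum cut computation [14].

(v) A path $X,q_1,\dots,q_j,Z,Y$ is *discriminating* for $Z$ if $X,Y$ are non-adjacent and each $q_i$ is a collider on it and a parent of $Y$. We allow $j=0$. In a MAG, $Z$ is a non-collider on such a path iff it belongs to a given set separating $X$ and $Y$. The orientation rules of FCI use separating sets only to decide these questions. From the skeleton and correct answers, they compute in polynomial time the complete partial ancestral graph, and from it a MAG with the same separations [16].

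**Definition 1** *For $k\ge d$, the r(k)-graph $M_k$ is obtained from $M$ by adding $X\leftrightarrow Y$ for every non-adjacent pair that no set of at most $k$ nodes separates.*

By (iii) these pairs are incomparable. The graph $M_k$ has the adjacencies of the r(k)-including path graph of [6] and is oriented by ancestry, as in [7]. Our task is to recover $M_k$ up to equivalence. For $k=n$ it equals $M$.

# 3 The New Algorithm

The algorithm maintains an undirected graph $H$, initially complete. Whenever a test reports $X\perp Y\mid S$ for an edge $XY$ of $H$, we shrink $S$ by further tests until no single node can be dropped. We then record it as $\mathrm{Sepset}(X,Y)$ and delete the edge. By (iv), $\mathrm{Sepset}(X,Y)\subseteq\mathrm{An}(\{X,Y\})$. An edge of $H$ that is absent from $M$ is *superfluous*.

We need the following notions.

(a) For $X,Y$ non-adjacent in $H$ and $S=\mathrm{Sepset}(X,Y)$, let
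$$C(X,Y)=S\cup\{X,Y\}\cup\{Z: Z\perp X\mid S\ \text{ or }\ Z\perp Y\mid S\}.$$

(b) $U(Y)$ is the intersection of $V$ and all sets $C(\cdot,\cdot)$ containing $Y$. Put $K(Y)=\{Z:U(Z)=U(Y)\}$ and $U^-(Y)=U(Y)\setminus K(Y)$. Let $Q(Y)$ be the set of $H$-neighbours of $Y$ in $U^-(Y)$.

(c) An edge $XY$ of $H$ is *vertical* if $X\in U(Y)$ or $Y\in U(X)$. A set is *thin* if the vertical edges inside it form a graph of degree at most $d$.

(d) Let $Z$ belong to a thin set $A$. Choose some vertical neighbours of $Z$ in $A$ as presumed children. Consider the walks from $Z$ along vertical edges in $A$ that first visit a presumed child, and in which any three consecutive nodes $u,v,w$ have $u,w$ distinct and non-adjacent in $H$, with $v\in\mathrm{Sepset}(u,w)$. The nodes reached, together with $Z$, form a *descendant guess* for $Z$ in $A$. There are at most $2^d$ guesses, each computed by a search over ordered edges.

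(e) To *search a pool* $W$ for an edge $XY$ is to test $X\perp Y\mid S$ for all $S\subseteq W\setminus\{X,Y\}$ with $|S|\le d$.

**The Sparse Restricted-to-k-Variables Causal Inference Algorithm (Sr(k)CI):**

Input: The numbers $d\le k$, and reliable tests of order at most $k$.

Output: A partial ancestral graph and a belief network.

**A)** Put $p=\lfloor e\rfloor$. Test every pair given every set of at most $p$ nodes.

**B)** Repeat B1–B4, starting again at B1 after each deletion, until a whole pass deletes nothing.

- **(B1)** Perform the tests in (a) and compute the sets in (b).
- **(B2)** Take every $Y$ with $U^-(Y)$ thin, every $T\subseteq Q(Y)$ with $|T|<d-p$, and every choice of descendant guesses in $U^-(Y)$ for the members of $T$. Let $R$ be $Q(Y)$ minus these guesses. Split $R$ into as few parts of size at most $\lfloor k/d\rfloor$ as possible. Test $X\perp Y\mid S\setminus\{X\}$ for every $X\in R$ and every union $S$ of at most $d-|T|$ parts. If $|R|\le d$, note $R$ as a *parent guess* for $Y$.
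- **(B3)** Take every $Y$ with $U^-(Y)$ thin, every $X\in Q(Y)$, and every $P\subseteq Q(Y)$ that is a parent guess or has at most $p$ nodes. Search, for $XY$, the pool consisting of $P$ and the nodes within $d$ vertical edges of $X$ inside $U^-(Y)$.
- **(B4)** Take every $Y$ with $|Q(Y)|\le d+1$ and $H[K(Y)]$ chordal, and every maximal clique $L\ni Y$ of $H[K(Y)]$ with $|L|\le3(d+1)^4$. Search the pool $L\cup Q(Y)$ for every edge joining $Y$ to a node of this pool.

**C)** Fix the vertical edges as they now are. Compute all descendant guesses in $V$.

**D)** Repeat D1 and D2 until a whole pass deletes nothing.

- **(D1)** Take every recorded set $S$ not yet treated in this step. For every edge $uv$ of $H$ and all descendant guesses $D_u,D_v$ for its ends, test $u\perp v\mid S\setminus(D_u\cup D_v)$.
- **(D2)** Take every edge $XY$ of $H$ and every set $P$ of vertical neighbours of $X$ or $Y$. Run the procedure of (v) on $H-XY$, with $P$ in place of $\mathrm{Sepset}(X,Y)$. If it returns a MAG within its time bound, find a smallest set $S$ separating $X$ and $Y$ in that MAG. If $|S|\le k$, test $X\perp Y\mid S$.

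**E)** Run the procedure of (v) on $H$. Output the partial ancestral graph. Output also the MAG, with each bidirectional edge replaced by a hidden common parent.

**End of Sr(k)CI**

# 4 Differences to Fr(k)CI and FCI+

Fr(k)CI tries all conditioning sets of size at most $k$ on every surviving edge. Here exhaustive search stops at size $p\le d$. Step B then removes all superfluous edges between a node and its ancestors. Step D computes the remaining separating sets from the graph and spends only $O(n^4)$ tests on confirming them. The replacement of bidirectional edges in step E is taken from [6].

The sets $C(X,Y)$ express a known rule: a node whose addition destroys an independence is not an ancestor of the nodes involved [2]. FCI+ uses this rule too, and we borrow from [3] the idea of considering a wrong edge whose set of ancestors is minimal. However, FCI+ guesses neighbours of both ends among all remaining adjacent nodes, and then tests a set that may be much larger than $k$. Learning along ancestral sets appears, without hidden variables, in [5] and [11].

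# 5 Properties of the Algorithm

Every deletion is justified by a test of order at most $k$. So $H$ always contains the skeleton of $M_k$, and wrong guesses do no harm. We must show that no other edge survives.

The first theorem is a version of the preservation theorems in [6] and [7]. It supplies an explicit witness, which step D1 can look for.

**THEOREM 1** *Let $N$ arise from $M$ by adding bidirectional edges between incomparable nodes. Suppose $S$ separates $X$ and $Y$ in $M$ but not in $N$. Then there is an added edge $u\leftrightarrow v$ inside $A=\mathrm{An}(\{X,Y\}\cup S)$ whose ends are separated in $M$ by $S\setminus\mathrm{De}(\{u,v\})$.*

**PROOF:** Delete $S$ from the augmented graph of $A$ in $M$. Let $L$ be the component of $X$, and put $R=A\setminus(S\cup L)$. No block meets both $L$ and $R$. Call a district *left* if its block meets $L$, and *right* otherwise. If no added edge joined a left and a right district, then no block in $N$ would meet both $L$ and $R$, and $S$ would separate $X$ and $Y$ in $N$. So there is an added edge $u\leftrightarrow v$ with $u$ in a left district and $v$ in a right one.

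Put $S'=S\setminus\mathrm{De}(\{u,v\})$ and $A'=\mathrm{An}(\{u,v\}\cup S')\subseteq A$. The nodes $u,v$ have no children in $A'$. Hence each lies in only one block of $A'$, and $S\cap A'\subseteq S'\cup\{u,v\}$. Every district of $A'$ in $M$ lies in a left or a right district. After deletion of $S'$, its block lies in $L\cup\{u\}$ or in $R\cup\{v\}$, respectively. These two sets are disjoint, so $S'$ separates $u$ and $v$. Q.e.d.□

Taking $N=M_k$, we see that $M$ and $M_k$ have the same separations of order at most $k$, and that $M_k$ is a MAG. Every separation in $M_k$ also holds in its subgraph $M$.

Theorems 2–5 concern the state at the end of step B.

**THEOREM 2** *(a) The sets $U(Y)$ and $U^-(Y)$ are ancestral, and $Z\in U(Y)$ implies $U(Z)\subseteq U(Y)$.*

*(b) Let $X,Y$ be non-adjacent in $H$, let $S=\mathrm{Sepset}(X,Y)$, and let $Z\notin S$ be an $H$-neighbour of $Y$. If $Z$ is an $H$-neighbour of $X$, or is connected to $X$ given $S$, then $Z\notin U(X)\cup U(Y)$.*

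**PROOF:** (a) We first show that $C(X,Y)$ is ancestral. Let $Z\notin C(X,Y)$ and $Z\to Z'$. Open walks given $S=\mathrm{Sepset}(X,Y)$ join $Z$ to $X$ and to $Y$. If $Z'\in S$, the walk $X\cdots Z\to Z'\leftarrow Z\cdots Y$ is open. If $Z'=X$, the walk $X\leftarrow Z\cdots Y$ is open, and similarly for $Z'=Y$. All of these contradict $X\perp Y\mid S$. So both walks extend to $Z'$, and $Z'\notin C(X,Y)$.

Thus $U(Y)$ is ancestral. The inclusion follows from the definition of $U$. It shows that $U^-(Y)$ is the union of the sets $U(Z)$ over $Z\in U^-(Y)$, so $U^-(Y)$ is ancestral too.

(b) The last execution of B1 deleted no edge. So $Z$ is connected to both $X$ and $Y$ given $S$, and $Z\notin C(X,Y)\supseteq U(X)\cup U(Y)$. Q.e.d.□

The condition $Z\notin S$ in (b) holds whenever $Z\notin\mathrm{An}(\{X,Y\})$. By (a), every edge of $H$ between a node and one of its ancestors is vertical.

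**THEOREM 3** *If an ancestral set $A$ contains no superfluous vertical edge, then $A$ is thin, and for each $Z\in A$ the set $\mathrm{De}(Z)\cap A$ is a descendant guess for $Z$ in $A$.*

**PROOF:** The vertical edges in $A$ belong to $M$, so $A$ is thin. Choose the true children of $Z$ in $A$. By (v), the walks of notion (d) have no colliders. They start with an edge out of $Z$, so they are directed.

Conversely, a shortest directed path from $Z$ to a node of $A$ lies in $A$ and uses vertical edges. For consecutive nodes $u\to v\to w$ on it, $u$ and $w$ are non-adjacent in $M$. They are non-adjacent in $H$ as well, since such an edge would be vertical. By (v), $v\in\mathrm{Sepset}(u,w)$. Q.e.d.□

**THEOREM 4** *Let $XY$ be a superfluous edge with $X,Y$ incomparable and $X\in U(Y)$. Suppose no other superfluous edge joins $Y$ to a node of $A=\mathrm{An}(\{X,Y\})$. Then some set of $M$-neighbours of $Y$ in $A$ separates $X$ and $Y$.*

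**PROOF:** The node $X$ has no child in $A$, so it lies in a single block $W$ of $A$. As $X$ and $Y$ can be separated, (ii) gives $Y\notin W$. Thus $W\setminus\{X\}$ separates them. It suffices to show that all its nodes are $H$-neighbours of $Y$.

Each $w\in W\setminus\{X\}$ is a parent or a spouse of the first node of some path $q_1\leftrightarrow\dots\leftrightarrow q_j=X$ in $A$. Among the nodes $w$ not adjacent to $Y$ in $H$, take one with the least $j$. Then all the $q_i$ are $H$-neighbours of $Y$.

The set $S=\mathrm{Sepset}(w,Y)$ does not contain $X$, because $X\notin\mathrm{An}(\{w,Y\})$. The first $q_i$ outside $S$ is connected to $w$ given $S$. By Theorem 2(b), $q_i\notin U(Y)$. This is impossible, since $A\subseteq U(Y)$. Q.e.d.□

**THEOREM 5** *After step B, no vertical edge is superfluous.*

See Appendix A.

So Theorem 3 applies to $A=V$ in step C. Moreover, every remaining superfluous edge joins incomparable nodes.

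**THEOREM 6** *After step D, the graph $H$ is the skeleton of $M_k$.*

**PROOF:** Let $H^*$ be $M$ together with the remaining superfluous edges, made bidirectional. Every recorded set $S$ separates its pair in $H^*$. Otherwise Theorem 1 gives an edge $uv$ of $H$ with $u\perp v\mid S\setminus\mathrm{De}(\{u,v\})$, and by Theorem 3 step D1 would have deleted it.

Suppose some edge $XY$ of $H$ is absent from $M_k$. Choose it with $\mathrm{An}(\{X,Y\})$ minimal. Since $X,Y$ are incomparable, every other pair in this set has a smaller set of ancestors. So all other edges of $H$ inside it belong to $M_k$.

Put $N=H^*-XY$. By (iv), some $S\subseteq\mathrm{An}(\{X,Y\})$ with $|S|\le k$ separates $X$ and $Y$ in $M$. By Theorem 1 it separates them in $N$. The other non-adjacent pairs of $N$ are separated by their recorded sets. Hence $N$ is a MAG.

Let $P=\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)$. Consider a discriminating path of $N$ with ends $X$ and $Y$, say $X,q_1,\dots,q_j,Z,Y$.

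- If $Z$ is a non-collider, it is a parent of $X$, $Y$ or $q_j$. In the last case it is an ancestor of its neighbour $Y$, and so a parent of $Y$. Thus $Z\in P$.
- If $Z$ is a collider, then $Z\notin P$. Otherwise all inner nodes of the path are colliders in $\mathrm{An}(\{X,Y\})$, so $X$ and $Y$ share a block and cannot be separated in $N$.

Therefore $P$ gives the answers required in (v). Its nodes are vertical neighbours of $X$ or $Y$, so step D2 tries it and obtains a MAG equivalent to $N$. That step then finds a set of size at most $k$ separating $X$ and $Y$ in $N$, and hence in the subgraph $M$. The test succeeds and $XY$ is deleted, a contradiction. Q.e.d.□

**THEOREM 7** *Fix $d\ge2$, let $d\le k=n^\alpha\le n$, and let the MAG of $G$ have degree at most $d$. Given reliable tests, Sr(k)CI outputs the complete partial ancestral graph of $M_k$. Over $V$, its belief network has exactly the independencies of $G$ of order at most $k$, and no independency that fails in $G$. The algorithm performs $O(n^{d/(1+\alpha)+4})$ tests, all of order at most $k$. It runs in time $O(n^{d/(1+\alpha)+c})$ for an absolute constant $c$.*

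**PROOF:** Correctness follows from Theorems 1 and 6 and from (v). Note that $\lfloor d/2\rfloor\le p\le d\le k$.

Step A takes $O(n^{p+2})$ tests. Step B makes at most $n^2$ passes, and B1 takes $O(n^3)$ tests in each. For fixed $X,Y$ and $|T|=s\le d-p-1$, the number of tests in B2 is at most a constant times
$$n^s(n/k)^{d-s}\le n^d/k^{p+1}\le n^{d-\alpha e}=n^e .$$
In B3 there are $O(n^p+n^{d-p-1})=O(n^e)$ sets $P$ for each pair, and the pools have bounded size. A chordal graph has at most $n$ maximal cliques, which can be listed in polynomial time, so B4 takes $O(n^2)$ tests. Thus step B takes $O(n^{e+4})$ tests.

Step D1 takes $O(n^2)$ tests for each of at most $n^2$ recorded sets. Step D2 takes $O(n^2)$ tests in each of at most $n^2$ passes. Shrinking the separating sets takes $O(n^4)$ tests in all. Each enumerated choice requires time polynomial in $n$, with an exponent independent of $d$. Q.e.d.□

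# 6 Hard Networks

Each hard network consists of a known *frame* and one further node $Y$, whose neighbours are to be found.

A frame starts from a DAG called the *wiring*. Its childless nodes are the *candidates*. Some of its other nodes, all parentless, are declared *outer*. The remaining nodes are *inner*. We extend the wiring in three steps.

1. Route the edges leaving each node through a binary out-tree, and those entering it through a binary in-tree. Each old node then has at most one incoming and one outgoing edge. Each new node has at most three edges and is inner. The size grows by a constant factor, ancestry among old nodes is unchanged, and every node is an ancestor of a candidate.
2. A *rail* over a set of nodes is a new path of bidirectional edges, with one node for each member of the set, joined to that member by a bidirectional edge. Add the *main rail* over all inner nodes. We may also add either rails over disjoint sets of outer nodes, or a matching of bidirectional edges between parentless nodes of the wiring.
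3. Add a directed path, the *funnel*, in which each rail node has a child of its own. The children of any one rail are consecutive. Lengthen the funnel at its start until the frame has $n-1$ nodes.

Let $P$ be a set of candidates, and $T$ a set of outer nodes disjoint from $\mathrm{An}(P)$. The graph $M(P,T)$ has the further node $Y$. Its parents are $P$ and the last funnel node, and its spouses are $T$. This graph is ancestral, and its degree is at most $\max(4,|P|+|T|+1)$.

All rail nodes are ancestors of $Y$. So in any ancestral set containing $Y$, one block contains the main rail, all inner nodes of the set, and their parents. We call it the *main block*.

**Definition 2** *A set $S\not\ni Y$ is blind for $(P,T)$ if every node outside the funnel and outside $S\cup\{Y\}$ is connected to $Y$ given $S$.*

**THEOREM 8** *(a) Every non-adjacent pair of $M(P,T)$ is separated by at most $\max(2,|P|+1)$ nodes, except possibly the pairs $X,Y$ with $X\in\mathrm{De}(T)$.*

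*(b) Every test has a default answer, depending on the frame only, which is correct whenever its conditioning set, with $Y$ removed, is blind.*

**PROOF:** (a) We use (iii). If $X\notin\mathrm{De}(T)$, then $\mathrm{Pa}(Y)$ separates $X$ and $Y$. Now consider a pair not containing $Y$.

If the pair meets the funnel, its last funnel node has no child or spouse among the ancestors of the pair. Otherwise, if the pair contains a node with a parent, choose such a node that is not an ancestor of the other one. It is inner. Its only spouse is a rail node, which is not among the ancestors of the pair. In both cases the parents of the chosen node, of which there are at most two, separate the pair. Two non-adjacent parentless nodes are separated by the empty set.

(b) Since $Y$ has no children, a test not mentioning $Y$ does not depend on $(P,T)$.

Consider $X\perp Y\mid S$ with $S$ blind. If $X$ is outside the funnel, the answer is "dependent". Otherwise use the augmented graph of $\mathrm{An}(\{Y\}\cup S)$. There, each funnel node but the last is joined only to funnel nodes and rail nodes, in a fixed way. The last one is joined to $Y$. By blindness, every rail node outside $S$ reaches $Y$ while avoiding $S$. So $X$ is connected to $Y$ iff, moving through the funnel and avoiding $S$, it reaches a rail node or the last funnel node. This condition does not involve $(P,T)$.

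Finally, $Y$ is a collider wherever it occurs inside a walk. So $X\perp X'\mid S\cup\{Y\}$ holds iff $X\perp X'\mid S$ and $S$ separates $Y$ from at least one of $X,X'$. This reduces to the previous cases. Q.e.d.□

The main construction needs a family of words. Put $\ell=\lceil2\log_2n\rceil$ and $m=\lfloor c_0n/\ell^3\rfloor$, where $c_0>0$ is a small constant depending on $d$. A *word* has length $\ell$ over an alphabet of $\ell^2$ letters. Its *colours* are its $\ell$ pairs (position, letter). A *box* is a product of $\ell$ sets of letters. Its *density* is the fraction of all possible words that it contains.

**THEOREM 9** *For large $n$ there are words $\gamma_1,\dots,\gamma_m$ with two properties. Every box of density at most $2^{-\ell}$ contains $\gamma_j$ for fewer than $\ell^3$ indices $j$. The words $\gamma_i,\gamma_j$ share a colour for at most a fraction $4/\ell$ of the ordered pairs $(i,j)$.*

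**PROOF:** Choose the words independently and uniformly. There are at most $2^{\ell^3}$ boxes, and $2^{-\ell}\le m^{-2}$. So the first property fails with probability at most $(2/m)^{\ell^3}<1/2$. The expected fraction of pairs sharing a colour is at most $1/m+1/\ell\le2/\ell$. So the second fails with probability at most $1/2$. Q.e.d.□

**THEOREM 10** *Fix $d\ge4$, let $n$ be large enough in terms of $d$, and let $d\le k=n^\alpha\le n$. Suppose an algorithm uses reliable tests of order at most $k$ and, for every DAG whose MAG has degree at most $d$, finds the skeleton of $M_k$ with probability at least $2/3$. Then it performs at least $n^{d/(1+\alpha)-2}$ tests in the worst case. This holds even under the promise that $M_k=M$.*

**PROOF:** We construct a frame and a family of pairs $(P,T)$, whose number tends to infinity, with two properties.

1. Each $M(P,T)$ has degree at most $d$, and each of its non-adjacent pairs is separated by at most $k$ nodes.
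2. Each set $S\not\ni Y$ of at most $k$ nodes is blind for all but a fraction $\varepsilon\le n^{3/2-e}\ell^{O(d)}$ of the family.

These properties suffice. By property 1, replacing bidirectional edges with hidden parents gives a DAG whose MAG and r(k)-graph both equal $M(P,T)$. Suppose the algorithm performs at most $N$ tests. Fix its random choices and run it on the default answers for at most $N$ tests. For uniformly random $(P,T)$, the true run coincides with this one with probability at least $1-N\varepsilon$. Its output is correct for at most one pair. Hence $N\varepsilon+o(1)\ge2/3$, and $N\ge n^{e-2}$ for large $n$.

There are three ranges of $k$. In each, the frame fits into $n-1$ nodes if $c_0$ is small.

*Part I: $k<5d^2\ell$.* The wiring consists of $m$ isolated candidates. Let $T=\emptyset$, and let $P$ be any set of $d-1$ candidates. Property 1 follows from Theorem 8(a). If $P\not\subseteq S$, a node of $P\setminus S$ joins $Y$ to the main block, so $S$ is blind. Thus $\varepsilon=O((k/m)^{d-1})$, which gives property 2.

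*Part II: $5d^2\ell\le k\le m$.* Put $w=\lfloor k/(5d^2\ell)\rfloor$, and take the words of Theorem 9. The wiring has:

- a *hub* for each colour occurring in these words;
- for each $j$, a *port* $t_j$ and a candidate $x_j$, with edges $t_j\to h\to x_j$ for the hub $h$ of each colour of $\gamma_j$;
- a division of the ports into $\lceil m/w\rceil$ *groups* of at most $w$ ports each;
- in every group, $w$ further nodes of each occurring colour, called *keys*, each with an edge to the hub of its colour.

The ports and keys are outer, and each group gets its own rail. The size of the wiring is $O(m\ell^3)$. A port is an ancestor of a candidate iff their words share a colour.

Let $a$ be an integer nearest to $(d-1)/(1+\alpha)$, and put $b=d-1-a$. The family consists of all sets $P$ of $a$ candidates and $T$ of $b$ ports with $T\cap\mathrm{An}(P)=\emptyset$. By Theorem 9 this condition excludes a fraction at most $4ab/\ell$ of all choices. So the family has $\Omega(m^{d-1})$ members.

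To verify property 1, let $X\in\mathrm{De}(T)\setminus T$. Let $W$ consist of $Y$, the rails of the groups meeting $T$, and the funnel children of these rails. In the augmented graph of $A=\mathrm{An}(\{X,Y\})$, the neighbours of $W$ outside $W$ are among:

- the parents of $Y$;
- at most three funnel or rail nodes for each of these groups;
- the ports and keys of these groups that lie in $A$.

The node $X$ is inner and is not in $P$, so it is neither in $W$ nor a neighbour of $W$. It is an ancestor of some candidate, so the keys in $A$ have at most $(a+1)\ell\le d\ell$ colours. Hence the neighbours of $W$ form a separating set of size at most
$$d+d(3+w+d\ell w)\le5d^2\ell w\le k.$$

For property 2, we claim that $S$ is blind unless one of the following holds.

- (H1) In some group, $S$ contains all keys of all colours of the words of $P$.
- (H2) $P\subseteq S$ and $T\cap\mathrm{An}(S)=\emptyset$.

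Suppose neither holds. Let $X\notin S\cup\{Y\}$ lie outside the funnel, and consider the blocks of $\mathrm{An}(\{X,Y\}\cup S)$. The node $X$ lies in the main block or in the block of the district of a group's rail. Since (H1) fails, each block of the latter kind shares with the main block a key outside $S$. Since (H2) fails, either $Y$ has a parent outside $S$ in the main block, or $Y$ lies in the district of a group's rail. So $X$ reaches $Y$ while avoiding $S$, which proves the claim.

We count the pairs satisfying (H1). There are at most $k/w\le10d^2\ell$ colours for which $S$ contains all $w$ keys of some group. By the inequality of arithmetic and geometric means, they define a box of density at most $(10d^2/\ell^2)^\ell\le2^{-\ell}$. The words of $P$ lie in this box. So (H1) holds for at most $\ell^{3a}m^b$ pairs.

For (H2), take the smallest box containing the words of the candidates in $S$. Take also the box obtained by complementing each of its sets of letters. The word of every port outside $\mathrm{An}(S)$ lies in the second box. The product of the two densities is at most $4^{-\ell}$, so one of them is at most $2^{-\ell}$. Hence either $S$ contains fewer than $\ell^3$ candidates, or fewer than $\ell^3$ ports lie outside $\mathrm{An}(S)$. So (H2) holds for at most $\ell^{3a}m^b+k^a\ell^{3b}$ pairs.

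Altogether,
$$\varepsilon\le\ell^{O(d)}\left(n^{-a}+n^{-(d-1-\alpha a)}\right).$$
Both $a$ and $d-1-\alpha a$ are at least $(d-1)/(1+\alpha)-1/2\ge e-3/2$. This is property 2.

*Part III: $k>m$.* Here $n^e\le n^{d/2}\ell^{O(d)}$. The wiring consists of $a=\lfloor(d-1)/2\rfloor$ copies of the following graph. It has candidates $x_0,\dots,x_{m+1}$, directed paths $g_1\to\dots\to g_m$ and $h_m\to\dots\to h_1$, and edges
$$t_j\to g_j\to x_{j+1},\qquad u_j\to h_j\to x_{j-1}\qquad(1\le j\le m).$$
Only the $t_j$ are outer, and we add the matching $t_j\leftrightarrow u_j$. Then $t_j$ is an ancestor of $x_i$ iff $i>j$, and $u_j$ is one iff $i<j$. In particular $t_j$ and $u_j$ have no common descendant. In each copy choose an index $1\le j\le m$, and put $x_j$ into $P$ and $t_j$ into $T$.

If $X$ is a proper descendant of $t_j\in T$, the district of $Y$ in $\mathrm{An}(\{X,Y\})$ is $\{Y,t_j\}$. So $\mathrm{Pa}(Y)\cup\{t_j\}$ separates $X$ and $Y$. This gives property 1.

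Consider any ancestral set containing $Y$, and a copy with chosen index $j$. Every $t_i$ in the set with $i\ne j$ lies in the main block. For $i<j$ it is a parent of an inner ancestor of $Y$, and for $i>j$ it is the spouse of $u_i\in\mathrm{An}(Y)$. The node $t_j$ is adjacent to $Y$.

Hence $S$ is blind if it misses some chosen $x_j$. It is also blind if, in some copy, it contains candidates on both sides of $x_j$. Indeed $t_j,u_j\in\mathrm{An}(S)$ in that case, so $Y$ lies in the main block. For $S$ not to be blind, $x_j$ must therefore be the first or last candidate of $S$ in every copy. Thus $\varepsilon\le(2/m)^a$, and $a\ge d/2-1$ gives property 2. Q.e.d.□

# 7 Discussion and Concluding Remarks

For MAGs of fixed degree $d\ge4$ and reliable tests of order at most $k=n^\alpha\ge d$, restricted causal inference takes $n^{d/(1+\alpha)\pm O(1)}$ tests. The exhaustive search of Fr(k)CI can therefore be avoided when $k$ is well above $d$. For $2\le k<d$ it is nearly optimal: Part I with $|P|=k-1$ gives a lower bound of $n^{k-1}$, up to logarithmic factors.

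Theorem 10 also shows that hidden variables exclude any bound $f(d)n^c$ with $c$ independent of $d$, whatever order is allowed. Without hidden variables and without a limit on the order, such a bound holds [9].

The exponents in Theorems 7 and 10 differ by 6, and the constants depend heavily on $d$. We have not tested the algorithm on data. Our bounds count reliable tests, and do not account for the larger samples that tests of high order need. Selection bias, which FCI+ allows, is not covered.

# Appendix A

**Proof of Theorem 5**

Suppose a superfluous edge $X_0Y_0$ with $X_0\in U(Y_0)$ survives step B. Choose it with $U(Y_0)$ minimal. Put $K=K(Y_0)$ and $A'=U^-(Y_0)$. By minimality, $A'$ contains no superfluous vertical edge, so Theorem 3 applies to $A'$.

Order $U(Y_0)$ topologically according to $M$, with the ancestral set $A'$ first. For $Z\in K$, let $E(Z)$ be the set of its earlier $H$-neighbours. Then $\mathrm{Pa}(Z)\subseteq E(Z)$ and $E(Z)\cap A'=Q(Z)$. Let $Y$ be the first node of $K$ that has a superfluous edge to an earlier node. We show that step A or the last pass of step B would have deleted such an edge.

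*Case 1: $E(Y)\subseteq A'$.* Then $E(Y)=Q(Y)$. Let $P=\mathrm{Pa}(Y)$, let $T$ be the set of spouses of $Y$ in $A'$, and put $R=Q(Y)\setminus\mathrm{De}(T)$. Spouses of $Y$ are not its ancestors, so $P\subseteq R$. If $|P|>p$, then $|T|<d-p$, and by Theorem 3 step B2 produces $R$.

Suppose first that there is a node $X\in R\setminus P$. By (iii), every $S$ with $P\subseteq S\subseteq R\setminus\{X\}$ separates $X$ and $Y$. If $|P|\le p$, step A tests such a set. Otherwise step B2 does, because $P$ meets at most $d-|T|$ parts. Both are contradictions.

So $R=P$, and step B3 tries $P$ whatever its size. The superfluous edges from $Y$ into $A'$ now all end in $\mathrm{De}(T)$, hence at nodes incomparable with $Y$. Let $X$ be the earliest of these nodes. As $\mathrm{An}(\{X,Y\})\subseteq A'\cup\{Y\}$, the hypotheses of Theorem 4 hold. Thus a subset of $P\cup(T\cap\mathrm{An}(X))$ separates $X$ and $Y$, and this subset has at most $d$ nodes.

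Let $Z_0\to\dots\to Z_j=X$ be a directed path with $Z_0\in T$. Its nodes lie in $A'$, and none is an ancestor of $Y$. If $Z_{i+1}$ is an $H$-neighbour of $Y$, so is $Z_i$, since otherwise Theorem 2(b) gives $Z_{i+1}\notin U(Y)$. Hence all the $Z_i$ are $H$-neighbours of $Y$. By the choice of $X$, those with $i<j$ are $M$-neighbours of $Y$, so $j\le d$. The pool of step B3 therefore contains the separating set, a contradiction.

*Case 2: $E(Y)$ meets $K$.* We use the following observation.

(∗) If $Z\in K$, then every $W\in E(Z)\cap K$ is adjacent in $H$ to every other node of $E(Z)$.

Indeed, $Z$ is not an ancestor of any earlier node. So a missing edge would give $Z\notin U(W)$ by Theorem 2(b), whereas $U(W)=U(Z)$.

By (∗), the reversed order is a perfect elimination order of $H[K]$, so $H[K]$ is chordal. Let $W$ be the last node of $E(Y)$. Then $W\in K$, and (∗) gives $E(Y)\subseteq E(W)\cup\{W\}$. By the choice of $Y$, all nodes of $E(W)$ are $M$-neighbours of $W$. Hence $|E(Y)|\le d+1$.

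Some superfluous edge from $Y$ to $E(Y)$ has a separating set of at most $d$ nodes inside $E(Y)$. If one of these edges ends at an ancestor of $Y$, take $\mathrm{Pa}(Y)$. Otherwise apply Theorem 4 to the edge with the earliest end. It remains to find a maximal clique $L$ of $H[K]$ that contains $Y$ and $E(Y)\cap K$ and has at most $3(d+1)^4$ nodes. Step B4 then searches a pool containing $E(Y)$, which is a contradiction.

Put $Y_1=Y$ and $L_i=(E(Y)\cap K)\cup\{Y_1,\dots,Y_i\}$. As long as possible, let $Y_{i+1}$ be the first node after $Y_i$ that is adjacent in $H$ to all of $L_i$. By (∗), a node of $E(Y_{i+1})$ coming after $Y_i$ would be adjacent to all of $L_i$, contrary to this choice. Applying (∗) again gives $E(Y_{i+1})\subseteq E(Y_i)\cup\{Y_i\}$. By induction,
$$E(Y_i)\subseteq E(Y)\cup\{Y_1,\dots,Y_{i-1}\}.\tag{1}$$
Let the process end with $Y_h$, and put $L=L_h$ and $J=\{Y_1,\dots,Y_h\}$. No node after $Y_h$ extends the clique $L$, and by (1) no earlier node of $K$ does. So $L$ is a maximal clique of $H[K]$.

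We now bound $h$. The graph $M$ has at most $dh/2$ edges inside $J$. So at least $h/(d+1)$ nodes of $J$ have at most $\lfloor d/2\rfloor\le p$ parents in $J$. Discard those within distance 2 of $E(Y)$ in $M$, of which there are at most $(d+1)(d^2+1)$.

Let $Z$ be a remaining node. By (1), its parents and their parents all lie in $J$. A grandparent that is not a parent would be separated from $Z$ by $\mathrm{Pa}(Z)$ in step A. This is impossible, since $J$ is a clique of $H$. So $\mathrm{An}(Z)=\{Z\}\cup\mathrm{Pa}(Z)$.

Two remaining nodes at distance at least 4 in $M$ would therefore be separated by the empty set, which is again impossible after step A. Hence at most $d^3+1$ nodes remain, and
$$h\le(d+1)\left[(d+1)(d^2+1)+d^3+1\right]\le2(d+1)^4 .$$
Thus $|L|\le h+d+1\le3(d+1)^4$, as required. Q.e.d.□
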